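# SCRAMBLED NET QUADRATURE WITH BUILT-IN REPLICATION

Claude

*Autonomous unpublished manuscript*

The error of a scrambled net estimate is usually assessed from $R$ independent replicates. At a fixed total cost, this multiplies the variance for smooth integrands by about $R^2$. This article constructs, in each fixed dimension, a scrambled net of $n=b^m$ points that splits into at least $b^{\sqrt m}$ conditionally independent blocks. For every square integrable integrand, the variance is at most that of an ordinary scrambled Sobol' or Faure net with a fixed fraction of the $n$ points, and the blocks give a variance estimate with relative bias $O(b^{-\sqrt m})$. Under a decay condition and a Lyapunov condition on the Haar expansion of the integrand, the studentized error is within $O(\exp(-c\sqrt{\log n}))$ of normal in Kolmogorov distance. These conditions hold for nonconstant smooth integrands and, in dimension at least two, for classes of integrands with an oblique jump or kink. By contrast, for scrambled binary digital nets with fixed $t$ in dimension at least two, the standardized error of a bilinear integrand is at distance at least $c/\log n$ from normal.

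*AMS 2020 subject classifications.* Primary 65C05; secondary 60F05, 62E20, 65D30.

*Key words and phrases.* Berry–Esseen bound, confidence interval, numerical integration, quasi-Monte Carlo, scrambled net, variance estimation.

**1. Introduction.** Let $f$ be a square integrable function on $[0,1)^s$, and consider estimating

$$\mu=\int_{[0,1)^s}f(x)\,dx \tag{1}$$

by the average of $f$ over $n$ points. Owen (1995, 1997a, b, 1998) showed that a scrambled $(t,m,s)$ net in base $b$, with $n=b^m$, gives an unbiased estimate with variance $o(1/n)$. For smooth $f$ the variance is $O(n^{-3}(\log n)^{s-1})$ [see also Owen (2008)]. A principal reason for randomizing is to obtain a confidence interval. In plain Monte Carlo this costs nothing: the same $n$ values estimate the variance, and the Berry–Esseen theorem controls the coverage. Both steps are difficult for scrambled nets.

Loh (2003) proved asymptotic normality for $t=0$ and smooth $f$ with a nonzero mixed partial of order $s$. Basu and Mukherjee (2017) extended this to geometric nets. Loh's bound, obtained for a truncated version of the error, is $O((m^{-1}\log m)^{1/2})$, and he remarked that it is unlikely to be optimal.

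The variance is ordinarily estimated from $R$ independent scrambles of $n/R$ points each. For smooth $f$ their average has variance of order $R^2n^{-3}$, up to logarithms. Thus a consistent variance estimate, which requires $R\to\infty$, is bought by giving up the rate of convergence. This tradeoff is a central theme of Owen (2025). Nakayama and Tuffin (2024) gave conditions on the growth of $R$ for valid intervals, and L'Ecuyer, Nakayama, Owen and Tuffin (2023) studied small $R$ empirically. Pan and Owen (2024) and Pan (2025) showed that near symmetry of the error can partly replace normality for linearly scrambled nets and smooth integrands. Owen (2026) is a recent survey.

The main purpose of this article is to show that the tradeoff can be avoided by changing the net. In each fixed dimension we construct an equal weight rule with the following properties.

(a) Its points form a scrambled net whose quality parameter does not grow with $m$. For every $f\in L^2$, its variance is at most that of an ordinary scrambled Sobol' or Faure net with a fixed fraction of the points.

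(b) For every $f\in L^2$, its error is a sum of at least $b^{\sqrt m}$ conditionally independent terms, plus a remainder that carries a fraction $O(b^{-\sqrt m})$ of the variance. The same $n$ function values give a variance estimate $\hat\sigma^2$ with relative bias of this order.

(c) Under two conditions on the Haar expansion of $f$, the interval $\hat\mu\pm z\hat\sigma$ has coverage error $O(\exp(-c\sqrt{\log n}))$. This is smaller than every negative power of $\log n$.

The conditions in (c) hold for all nonconstant $f$ with continuous mixed partials, and for classes of integrands with jumps or kinks. For smooth $f$ we also obtain the rate in (c) for the standardized error, which is the quantity that Loh studied. We show that no binary digital net with fixed $t$ and $s\ge2$ has this property. The results are asymptotic, and the fixed fraction in (a) is exponentially small in $s$ and $t$.

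The construction reserves one digit in every $\lceil\sqrt m\,\rceil$ for a small outer net. Each outer point determines a Cantor set, which serves as a stratum and receives independently scrambled inner nets. Several ingredients are old. Estimating the variance from repeated samples within strata goes back, in quadrature, to Haber (1966) [see also Chopin and Gerber (2024)]. Digit interlacing was used by Dick (2011) to obtain higher order convergence. Independent inner scrambles are standard in nested integration [see, e.g., Bartuska, Liu and Tempone (2026)]. What appears to be new is that a sparse set of outer digits, followed by one more scramble, makes the outer error negligible for every integrand at only a constant cost.

Section 2 gives the construction. Section 3 establishes (a) and (b) in Theorem 1. Section 4 proves a Berry–Esseen bound for arbitrary $f\in L^2$ (Theorem 2) and deduces (c) (Theorem 3). The Appendix contains the proofs of Propositions 1–5.

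Throughout, $\mathcal I\{\cdot\}$ is the indicator function, $\Phi$ is the standard normal distribution function and $\|\cdot\|$ is the $L^2$ norm. We write $|k|=k_1+\cdots+k_s$ and $d(W)=\sup_z|P(W\le z)-\Phi(z)|$. Positive constants $c,C$ depend only on $b,s,t$, except in statements about a fixed integrand, where they may also depend on it.

**2. Nets, scrambles and interleaved nets.** Fix integers $b\ge2$, $s\ge1$ and $t\ge0$. We identify a point of $[0,1)^s$ with its $s$ strings of base $b$ digits. For $k\in\{0,1,\ldots\}^s$, an elementary interval of level $k$ is obtained by prescribing the first $k_j$ digits of the $j$th coordinate for each $j$.

DEFINITION. Let $q\ge t$. A family of $b^q$ points is a $(t,q,s)$ net if every elementary interval with $|k|\le q-t$ contains $b^{q-|k|}$ of them. The net is *separated* if no elementary interval with $|k|\ge q+t$ contains two of them.

Every $(0,q,s)$ net, and hence every Faure net, is separated. So are the first $b^q$ points of a Sobol' or Niederreiter sequence, with the usual $t=\sum_j(d_j-1)$, where the $d_j$ are the degrees of the generating polynomials. Indeed, Tezuka (1995, 2013) showed that if $d_j$ divides $k_j$ for all $j$, then an elementary interval of level $k$ contains exactly one of the first $b^{|k|}$ points. Rounding each $k_j$ down to a multiple of $d_j$ lowers $|k|$ by at most $t$. In particular, separated nets with fixed $t$ exist in base 2 in every dimension.

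A *scramble* $\pi=(\pi_1,\ldots,\pi_s)$ is the random map of Owen (1995). Independent uniform permutations $\pi_{j,w}$ of $\{0,\ldots,b-1\}$ are attached to all coordinates $j$ and finite words $w$. If $x_j$ begins with $w$, then its next digit is replaced by the image of that digit under $\pi_{j,w}$. A scramble preserves Lebesgue measure and permutes the elementary intervals of each level. It sends each fixed point to a uniformly distributed one.

Now define

$$L=\lceil\sqrt m\,\rceil,\qquad p=\lfloor m/L\rfloor+t+1,\qquad q=m-p-1,\qquad t^*=s+2t+3, \tag{2}$$

and put $M=b^p$, $N=b^q$ and $n=b^m=bMN$. Then $M\ge n^{1/L}$ and $bM\ge b^{\sqrt m}$. We always assume that $m$ exceeds a sufficiently large constant depending on $b,s,t$. In particular, $L\ge2t+3$ and $q\ge t$.

Call a digit position *outer* if it is a multiple of $L$, and *inner* otherwise. For $u,y\in[0,1)^s$, let $u\bowtie y$ be the point whose $j$th coordinate has the digits of $u_j$, in order, in its inner positions and those of $y_j$ in its outer positions. This map preserves measure. It identifies an elementary interval of level $k$ with the product of an interval of level $\kappa(k)$ in $u$ and one of level $\lambda(k)$ in $y$, where

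$$\lambda_j(k)=\lfloor k_j/L\rfloor,\qquad\kappa(k)=k-\lambda(k).$$

DEFINITION. Take any $(t,p,s)$ net, called the outer net, and any separated $(t,q,s)$ net, called the inner net. Let $Y_1,\ldots,Y_M$ be a scramble of the outer net. For $1\le i\le M$ and $1\le g\le b$, let $U_{i,g,1},\ldots,U_{i,g,N}$ be a scramble of the inner net. Let $\pi$ be one further scramble, and let all these scrambles be independent. The *interleaved net* consists of the $n$ points

$$X_{i,g,e}=\pi(U_{i,g,e}\bowtie Y_i).$$

Write $\xi_{i,g}=N^{-1}\sum_ef(X_{i,g,e})$ for the average over block $(i,g)$, and $\bar\xi_i=b^{-1}\sum_g\xi_{i,g}$. The estimators studied in this article are

$$\hat\mu=\frac1M\sum_{i=1}^M\bar\xi_i,\qquad\hat\sigma^2=\frac1{b(b-1)M^2}\sum_{i=1}^M\sum_{g=1}^b(\xi_{i,g}-\bar\xi_i)^2. \tag{3}$$

Each point is uniformly distributed, so $E\hat\mu=\mu$. We write $\sigma^2=\operatorname{Var}(\hat\mu)$.

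**3. Nested ANOVA decomposition.** Let $E^j_l$ average a function over the digits of $x_j$ beyond the $l$th, with $E^j_{-1}=0$. The operators $\Delta_k=\prod_j(E^j_{k_j}-E^j_{k_j-1})$ are mutually orthogonal projections that sum to the identity. They satisfy $\Delta_k(\varphi\circ\pi)=(\Delta_k\varphi)\circ\pi$. Define $\sigma_k^2(\varphi)=\|\Delta_k\varphi\|^2$ and

$$r_l=\sum_{|k|>l}\Delta_kf,\qquad\tau(l)=\|r_l\|^2,\qquad\gamma=b^{t+s}.$$

Thus $r_l$ is what remains of $f$ after removing the Haar terms with $|k|\le l$. The following lemma is due to Owen (1997a, 1998).

LEMMA 1. *For $l\ge1$, let $\Upsilon_l(a,a')$ equal $1$ if the digit strings $a,a'$ agree in their first $l$ digits, $-1/(b-1)$ if they first differ in digit $l$, and $0$ otherwise. Let $\Upsilon_0=1$. For $\varphi\in L^2$ and fixed points $a,a'$,*

$$E[\varphi(\pi a)\varphi(\pi a')]=\sum_k\sigma_k^2(\varphi)\prod_j\Upsilon_{k_j}(a_j,a'_j). \tag{4}$$

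*Consequently the average of $\varphi$ over a scrambled $(t,q,s)$ net has variance*

$$b^{-q}\sum_{k\ne0}\Gamma_k\sigma_k^2(\varphi),\qquad\Gamma_k=b^{-q}\sum_{a,a'}\prod_j\Upsilon_{k_j}(a_j,a'_j),$$

*where $a,a'$ range over the net. For $k\ne0$ we have $0\le\Gamma_k\le\gamma$, and $\Gamma_k=0$ if $|k|\le q-t$. If the net is separated, then $\Gamma_k=1$ for $|k|\ge q+t+s$.*

The bound $\gamma$ and the last assertion are immediate from the formula. Only pairs in a common elementary interval of level $((k_j-1)_+)_j$ contribute to $\Gamma_k$. Such an interval contains at most $\gamma$ points if $|k|>q-t$, and at most one in the last case.

LEMMA 2. *Let $J_1,\ldots,J_s$ be sets of digit positions, and let $E_J$ denote conditional expectation given the digits of $x_j$ in $J_j$, $1\le j\le s$. Then*

$$E\|E_J(\varphi\circ\pi)\|^2=\sum_k\sigma_k^2(\varphi)\prod_{j:k_j\ge1}\mathcal I\{k_j\in J_j\}\,b^{-\#(\{1,\ldots,k_j\}\setminus J_j)}.$$

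PROOF. The left-hand side is $E[\varphi(\pi a)\varphi(\pi a')]$, where $a,a'$ are uniform points that share their digits in $J$ and are otherwise independent. For $l\ge1$, the mean of $\Upsilon_l(a_j,a'_j)$ is zero if $l\notin J_j$. If $l\in J_j$, it is the probability that the first $l$ digits agree. Now apply (4). □

Let $\mathcal G$ be the $\sigma$-field generated by $\pi$ and $Y_1,\ldots,Y_M$. For $\varphi\in L^2$ define

$$G_\varphi(y)=\int\varphi(\pi(u\bowtie y))\,du,\qquad D_{i,g}(\varphi)=\frac1N\sum_e\varphi(X_{i,g,e})-G_\varphi(Y_i),$$

and $S(\varphi)=(bM)^{-1}\sum_{i,g}D_{i,g}(\varphi)$. Given $\mathcal G$, the $bM$ variables $D_{i,g}(\varphi)$ are independent with mean zero. Moreover,

$$\hat\mu-\mu=S(f)+B,\qquad B=\frac1M\sum_iG_f(Y_i)-\mu. \tag{5}$$

THEOREM 1. *The interleaved net is a $(t^*,m,s)$ net. For every $f\in L^2$,*

$$\sigma^2\le\frac{2\gamma\,\tau(m-t^*)}n,\qquad EB^2\le2\gamma b^{-L}\sigma^2,\qquad(1-2\gamma b^{-L})\sigma^2\le E\hat\sigma^2\le\sigma^2.$$

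*In particular, $\sigma^2$ is at most the variance of the average of $f$ over any scrambled separated $(t,m',s)$ net with $m'=m-(2s+3t+2)$.*

To prove Theorem 1, let $\Delta^{\rm in}_\kappa$ denote $\Delta_\kappa$ acting on the variable $u$ of a function of $u\bowtie y$. Both $\Delta^{\rm in}_\kappa$ and $\Delta_k$ are linear combinations of conditional expectations given sets of independent digits, so they commute. With $\Gamma_\kappa$ the coefficients of the inner net, define

$$Q(\varphi)=\sum_{\kappa\ne0}\Gamma_\kappa\|\Delta^{\rm in}_\kappa(\varphi\circ\pi)\|^2.$$

This depends only on $\pi$, and $Q^{1/2}$ is a seminorm. Let $\hat\sigma(\varphi)$ be given by (3) with $\varphi$ in place of $f$. It is also a seminorm, and it depends on $\varphi$ only through the $D_{i,g}(\varphi)$. By Lemma 1,

$$E[\hat\sigma^2(\varphi)\mid\pi]=E[S^2(\varphi)\mid\pi]=Q(\varphi)/n\le\gamma\|\varphi\|^2/n. \tag{6}$$

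PROPOSITION 1. *For each integer $1\le h\le L$ there is a random variable $H\ge0$ such that*

$$Q(f)\ge\tau(m+h)-H,\qquad EH\le s\,b^{1-h/(2s)}\tau(m+h).$$

PROOF OF THEOREM 1. If $|k|\le m-t^*$, then $|\lambda(k)|\le p-t$. Since $L\ge2t+3$, we also have

$$|\kappa(k)|\le(1-1/L)(|k|+s)\le m-m/L-(2t+2)\le q-t. \tag{7}$$

An elementary interval of level $k$ therefore contains $b\cdot Mb^{-|\lambda(k)|}\cdot Nb^{-|\kappa(k)|}=nb^{-|k|}$ points. This proves the net property.

It also follows from (7) that each inner net integrates $(\Delta_kf)(\pi(\cdot\bowtie y))$ exactly when $|k|\le m-t^*$. Writing $r=r_{m-t^*}$, we obtain

$$D_{i,g}(f)=D_{i,g}(r),\qquad Q(f)=Q(r). \tag{8}$$

Next we bound $B$. Averaging over the inner digits annihilates $(\Delta_k\varphi)\circ\pi$ unless every $k_j$ is a multiple of $L$. If $k=L\lambda$, the result is $\Delta_\lambda G_\varphi$. Hence Lemma 2 gives

$$E\|\Delta_\lambda G_\varphi\|^2=b^{-(L-1)|\lambda|}\sigma^2_{L\lambda}(\varphi). \tag{9}$$

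By Lemma 1 for the outer net, only $|\lambda|\ge\lfloor m/L\rfloor+2$ contributes to $EB^2$. For these $\lambda$ we have $L|\lambda|>m+L$ and

$$p+(L-1)|\lambda|\ge L(\lfloor m/L\rfloor+2)-1\ge m+L.$$

Consequently

$$EB^2\le\frac\gamma M\sum_{|\lambda|>p-t}b^{-(L-1)|\lambda|}\sigma^2_{L\lambda}(f)\le\gamma b^{-L}\,\frac{\tau(m+L)}n. \tag{10}$$

Since $B$ is $\mathcal G$-measurable, (5) and (6) give

$$\sigma^2=EB^2+EQ(f)/n=EB^2+E\hat\sigma^2. \tag{11}$$

The first inequality of the theorem follows from (6), (8), (10) and (11). Proposition 1 with $h=L$ gives $EQ(f)\ge\tau(m+L)/2$ for large $m$, which yields the other two.

Finally, by Lemma 1, a scrambled separated $(t,m',s)$ net has variance at least

$$b^{-m'}\tau(m'+t+s-1)=b^{t^*-1}\gamma\,\tau(m-t^*)/n\ge\sigma^2.$$

This proves Theorem 1. □

REMARK. The outer digits supply about $b^{m/L}$ strata, while the extra outer digit in the choice of $p$ reduces the outer share of the variance to $b^{-L}$. The choice $L\approx\sqrt m$ balances these two effects. The loss in the quality parameter comes from rounding the $s$ numbers $k_j/L$, and it does not grow with $L$.

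**4. Normal approximation.** Define

$$\hat W=(\hat\mu-\mu)/\hat\sigma,\qquad W=(\hat\mu-\mu)/\sigma,$$

with $\hat W=0$ if $\hat\sigma=0$. We continue to write $r=r_{m-t^*}$. For $r\ne0$ put

$$\Lambda(\varepsilon)=\frac1{\|r\|^2}\int r^2\,\mathcal I\{r^2>\varepsilon n\|r\|^2\}\,dx,\qquad\zeta=\max_{j,I}\frac1{\|r\|^2}\int_{x_j\in I}r^2\,dx,$$

where $I$ ranges over the $b$-adic intervals of length $b^{-\lfloor L/2\rfloor}$. The function $\Lambda$ is the classical Lindeberg function for $n$ independent uniform evaluations of $r$.

The main result of this article is the following bound.

THEOREM 2. *Let $f\in L^2$, let $0<\varepsilon\le1$ and let $1\le h\le L$ be an integer with $\tau(m+h)>0$. Put $\Theta=\tau(m-t^*)/\tau(m+h)$ and*

$$\rho=b^{-h/(4s)}+(\Theta\Lambda(\varepsilon))^{1/4}+(\Theta^2m^{s-1}\varepsilon^{1/L})^{1/4},\qquad\rho'=\rho+(\Theta^2\zeta)^{1/4}.$$

*Then, with $C$ depending only on $b,s,t$,*

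$$d(\hat W)\le C\rho,\qquad d(W)\le C\rho',\qquad P(|\hat\sigma/\sigma-1|>C\rho')\le C\rho'.$$

The parameters $h$ and $\varepsilon$ belong to the analysis. The rule does not depend on them or on $f$.

DEFINITION. A function $f\in L^2$ is *regular* if there are constants $A,\delta>0$ and $2<\theta\le\infty$ such that, for all large $l$,

$$\tau(l+h)\ge l^{-A}b^{-Ah}\tau(l)>0\qquad\forall\,1\le h\le l, \tag{12}$$

$$\|r_l\|_\theta\le b^{l(1/2-1/\theta-\delta)}\|r_l\|. \tag{13}$$

It is *strongly regular* if in addition $\|r_l\|_\infty\le l^A\|r_l\|$ for all large $l$.

Condition (12) excludes abrupt drops in $\tau$. Condition (13) is Lyapunov's condition for $b^l$ independent evaluations of $r_l$, with a polynomial margin.

THEOREM 3. *If $f$ is regular, then $d(\hat W)\le Ce^{-c\sqrt m}$. In particular, uniformly in $z>0$,*

$$P(|\hat\mu-\mu|\le z\hat\sigma)=2\Phi(z)-1+O(e^{-c\sqrt m}).$$

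*If $f$ is strongly regular, then also $d(W)\le Ce^{-c\sqrt m}$, and $\hat\sigma/\sigma\to1$ in probability. The constants do not depend on the choice of the inner and outer nets.*

PROPOSITION 2. (i) *Suppose that $f$ is nonconstant and that, for every $v\subset\{1,\ldots,s\}$, the partial derivative of $f$ taken once in each $x_j$, $j\in v$, is continuous on $[0,1]^s$. Then $f$ is strongly regular, and $\sigma^2=O(m^{s-1}n^{-3})$.*

(ii) *Let $s\ge2$. Suppose that near an interior point $x^0$, either*

$$f=f_0+f_1\mathcal I\{\psi>0\}\qquad\text{or}\qquad f=f_0+f_1\max(\psi,0),$$

*where $f_0,f_1,\psi$ are $C^1$, $\psi(x^0)=0$, $f_1(x^0)\ne0$ and $\partial_j\psi(x^0)\ne0$ for all $j$. In the first case assume that $f$ is bounded and of bounded variation on the cube. In the second assume that $f$ is Lipschitz and that its first partials are of bounded variation. Then $f$ is regular.*

Here bounded variation means that the distributional gradient is a finite measure. Finite variation in the sense of Hardy and Krause is not required. For earlier variance bounds with discontinuous integrands, see He and Wang (2015).

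For comparison, the next proposition shows that Theorem 3 could not have been obtained by scrambling a binary digital net. Such a net is one whose digits are linear forms in an index $i\in\mathbb F_2^m$. Let $\chi_l(x)=\pm1$ according as the $l$th binary digit of $x$ is $0$ or $1$.

PROPOSITION 3. *Let $b=2$ and $s\ge2$. The functions*

$$f_{\rm a}(x)=(1-2x_1)(1-2x_2),\qquad f_{\rm b}(x)=\sum_{k_1,k_2\ge1}2^{-\max(k_1,k_2)}\chi_{k_1}(x_1)\chi_{k_2}(x_2)$$

*are strongly regular. Let $W^0$ be the standardized error of a scrambled digital $(t,m,s)$ net. For all large $m$, we have $d(W^0)\ge c/m$ for $f_{\rm a}$ and $d(W^0)\ge c$ for $f_{\rm b}$.*

The proof of Theorem 2 uses two further estimates.

PROPOSITION 4. *Let $0<\varepsilon\le1$ and $r'=r\,\mathcal I\{r^2\le\varepsilon n\|r\|^2\}$. Then for all $i,g$,*

$$ED_{i,g}(r')^4\le Cm^{s-1}\varepsilon^{1/L}M^3\|r\|^4/n^2.$$

PROPOSITION 5. *If $r\ne0$, then $E|Q(r)-EQ(r)|\le C\zeta^{1/2}\|r\|^2$.*

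PROOF OF THEOREM 2. Let $r'$ be as in Proposition 4 and $r''=r-r'$. Put

$$\omega^2=\tau(m+h)/n,\qquad\alpha_1=\Theta\Lambda(\varepsilon),\qquad\alpha_2=\Theta^2m^{s-1}\varepsilon^{1/L}.$$

We may assume that $\rho$, or $\rho'$ for the last two assertions, is smaller than any given constant. By definition and by Proposition 4,

$$\|r''\|^2/n=\alpha_1\omega^2,\qquad M^{-3}ED_{i,g}(r')^4\le C\alpha_2\omega^4. \tag{14}$$

*Step 1.* Let $V=E[S^2(r')\mid\mathcal G]$. Then $V=(bM^2)^{-1}\sum_iv(Y_i)$, where

$$v(y)=E[D_{i,g}(r')^2\mid\pi,Y_i=y].$$

By (6), $E[V\mid\pi]=Q(r')/n$. Lemma 1 for the outer net gives $\operatorname{Var}(V\mid\pi)\le\gamma M^{-3}\|v\|^2$. Jensen's inequality and (14) now yield

$$E(V-Q(r')/n)^2\le C\alpha_2\omega^4. \tag{15}$$

Consider the $\mathcal G$-measurable event

$$\mathcal A=\{Q(r)/n\ge\omega^2/2\}\cap\{|V-Q(r')/n|\le\omega^2/8\}.$$

By (8), Proposition 1 and (15),

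$$P(\mathcal A^c)\le C(b^{-h/(2s)}+\alpha_2).$$

Since $Q^{1/2}$ is a seminorm and $Q(r'')/n\le\gamma\alpha_1\omega^2$, on $\mathcal A$ we have $Q(r')/n\ge\omega^2/4$. Hence $V\ge\omega^2/8$ on $\mathcal A$.

*Step 2.* Apply the Berry–Esseen theorem conditionally on $\mathcal G$ to the independent summands of $S(r')$. By the Cauchy–Schwarz inequality, the Lyapunov ratio is at most

$$V^{-1}\Big(\sum_{i,g}(bM)^{-4}E[D_{i,g}(r')^4\mid\mathcal G]\Big)^{1/2}.$$

Taking expectations on $\mathcal A$ and using (14), we obtain

$$\sup_z\big|P(S(r')\le z\sqrt V,\ \mathcal A)-\Phi(z)P(\mathcal A)\big|\le C\alpha_2^{1/2}. \tag{16}$$

*Step 3.* By (5) and (8), $\hat\mu-\mu=S(r')+Z$ with $Z=B+S(r'')$. From (6), (10) and (14),

$$E|Z|\le C(b^{-L}+\alpha_1)^{1/2}\omega. \tag{17}$$

Given $\mathcal G$, the variable $\hat\sigma^2(r')$ has mean $V$ and is a sum of $M$ independent terms. The $i$th term has second moment at most $CM^{-4}E[D_{i,1}(r')^4\mid\mathcal G]$. Thus $E(\hat\sigma^2(r')-V)^2\le C\alpha_2\omega^4$. Also $|\hat\sigma-\hat\sigma(r')|\le\hat\sigma(r'')$, and $E\hat\sigma^2(r'')\le\gamma\alpha_1\omega^2$. Therefore

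$$E\big[|\hat\sigma-\sqrt V|\,\mathcal I\{\mathcal A\}\big]\le C(\alpha_1+\alpha_2)^{1/2}\omega. \tag{18}$$

To compare $\sqrt V$ with $\sigma$, pass successively through $(Q(r')/n)^{1/2}$ and $(Q(r)/n)^{1/2}$. On $\mathcal A$, (11) gives

$$|\sqrt V-\sigma|\le C\omega^{-1}|V-Q(r')/n|+(Q(r'')/n)^{1/2}+C\omega^{-1}\big(|Q(r)-EQ(r)|/n+EB^2\big).$$

Hence by (10), (15) and Proposition 5,

$$E\big[|\sigma-\sqrt V|\,\mathcal I\{\mathcal A\}\big]\le C(b^{-L}+\alpha_1+\alpha_2+\Theta^2\zeta)^{1/2}\omega. \tag{19}$$

*Step 4.* By (17), (18) and Markov's inequality, outside an event of probability $C\rho$ we have

$$\mathcal A,\qquad|Z|\le\rho\sqrt V,\qquad|\hat\sigma-\sqrt V|\le\rho\sqrt V.$$

There the event $\{\hat W\le z\}$ lies between the two events $\{S(r')/\sqrt V\le z\pm\rho(1+|z|)\}$. For $\rho\le1/2$, we have $|\Phi(z\pm\rho(1+|z|))-\Phi(z)|\le C\rho$ uniformly in $z$. Thus (16) gives $d(\hat W)\le C\rho$.

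The same argument with (19) and $\rho'$ gives $d(W)\le C\rho'$. It also shows that, outside an event of probability $C\rho'$, both $\hat\sigma/\sqrt V$ and $\sigma/\sqrt V$ are within $\rho'$ of $1$. This proves Theorem 2. □

PROOF OF THEOREM 3. Take $\varepsilon=n^{-\delta}$ and $h=\lfloor c_0\sqrt m\rfloor$. If $\theta=\infty$, then (13) gives $\Lambda(\varepsilon)=0$. Otherwise Markov's inequality gives

$$\Lambda(\varepsilon)\le n^{-\theta\delta}\varepsilon^{1-\theta/2}\le n^{-\delta}.$$

By (12), $\Theta\le Cm^Ab^{Ah}$. Also $\varepsilon^{1/L}\le b^{-\delta\sqrt m/2}$. For small enough $c_0>0$, it follows that $\rho\le Ce^{-c\sqrt m}$. If $f$ is strongly regular, then $\zeta\le m^{2A}b^{-\lfloor L/2\rfloor}$. After decreasing $c_0$, the same bound holds for $\rho'$. □

REMARK. A condition such as (13) is needed. For $s=1$, $b=2$ and $f=\mathcal I\{x<1/3\}$, condition (12) holds and (13) holds with $\delta=0$ up to a constant factor. The net property allows $\hat\mu$ at most $2^{t^*}+1$ values, so $W$ is not asymptotically normal.

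REMARK. Theorems 1 and 2 assume only square integrability. They therefore also apply to $f$ composed with a measure preserving map, such as the interlacing map of Dick (2011). We do not know whether a coverage error that is polynomially small in $n$ can be attained for all regular integrands while keeping property (a).

## APPENDIX

PROOF OF PROPOSITION 1. Let $F=f\circ\pi$ and $q^*=q+t+s$, so that $q^*\le(1-1/L)m+s-1$. Since $\Gamma_\kappa=1$ for $|\kappa|\ge q^*$, and the two families of projections commute, we have $Q(f)\ge\tau(m+h)-H$ with

$$H=\sum_{|k|>m+h}\ \sum_{|\kappa|<q^*}\|\Delta^{\rm in}_\kappa\Delta_kF\|^2.$$

Fix $k$ with $|k|>m+h$. A term vanishes unless $\kappa\le\kappa(k)$ coordinatewise. Since $|\kappa(k)|\ge(1-1/L)|k|$, every $\kappa$ with $|\kappa|<q^*$ satisfies $|\kappa(k)|-|\kappa|\ge h/2-s$. Hence $\kappa_j\le\kappa_j(k)-w$ for some $j$, where $w=\lceil h/(2s)\rceil-1$.

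For a given $j$ with $\kappa_j(k)\ge w$, the terms with $\kappa_j\le\kappa_j(k)-w$ sum to at most $\|E_J\Delta_kF\|^2$. Here $J$ omits exactly the inner digits of coordinate $j$ beyond the first $\kappa_j(k)-w$. Among the first $k_j$ positions, $w$ are omitted. By Lemma 2, this quantity has mean at most $b^{-w}\sigma_k^2(f)$. Summing over $j$ and $k$ proves the proposition. □

The next lemma uses an iterated square function inequality, a device familiar from discrepancy theory [see, e.g., Bilyk and Lacey (2008)]. Consider a product of $s$ probability spaces, each with a filtration. If $Z\in L^4$ is the sum of its $s$-parameter martingale differences $Z_w$, then

$$C^{-1}EZ^4\le E\Big(\sum_wZ_w^2\Big)^2\le C\,EZ^4, \tag{20}$$

where $C$ depends only on $s$. This follows by applying the bound of Burkholder (1966) for $\pm1$ martingale transforms in each factor, and averaging over the signs with Khintchine's inequality.

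LEMMA 3. *Let $a_1,\ldots,a_N$ be a $(t,q,s)$ net, let $\pi$ be a scramble and let $\varphi$ be bounded. Then*

$$E\Big(\frac1N\sum_e\varphi(\pi a_e)-\int\varphi\Big)^4\le C\big(N^{-2}\|\varphi\|^4+N^{-3}\|\varphi\|_4^4\big).$$

PROOF. In each coordinate, reveal the permutations one at a time in order of increasing word length. Let $w=(w_1,\ldots,w_s)$ and $k$ be such that $w_j$ is a word of length $k_j-1$ when $k_j\ge1$, and a blank when $k_j=0$. Let $R_w$ be the elementary interval specified by these words, and put

$$Z_w=\sum_{e:a_e\in R_w}(\Delta_k\varphi)(\pi a_e).$$

If $k_j=0$, then $Z_w$ does not depend on $\pi_j$. Otherwise it depends on $\pi_j$ only through the permutations attached to $w_j$ and its prefixes, and it averages to zero over $\pi_{j,w_j}$. Thus the $Z_w$ are $s$-parameter martingale differences.

By the net property, $\sum_e(\varphi(\pi a_e)-\int\varphi)$ is the sum of the $Z_w$ with $|k|>q-t$. For these $w$, the interval $R_w$ contains at most $\gamma$ points. Writing $\Psi=\sum_k(\Delta_k\varphi)^2$, the Cauchy–Schwarz inequality gives

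$$\sum_{w:|k|>q-t}Z_w^2\le\gamma\sum_e\Psi(\pi a_e).$$

By Lemma 1,

$$E\Big(\sum_e\Psi(\pi a_e)\Big)^2\le N^2\Big(\int\Psi\Big)^2+\gamma N\|\Psi\|^2.$$

Now $\int\Psi=\|\varphi\|^2$, and (20) for the digit filtrations gives $\|\Psi\|^2\le C\|\varphi\|_4^4$. A second application of (20) completes the proof. □

PROOF OF PROPOSITION 4. Let $\varphi=(r')^2$ and $K=\varepsilon n$. Then $\|\varphi\|_1\le\|r\|^2$ and $\|\varphi\|^2\le K\|r\|^4$. Apply Lemma 3 to the inner net, given $\mathcal G$. Since $Y_i$ is uniform, (9) yields

$$ED_{i,g}(r')^4\le CN^{-2}\sum_\lambda b^{-(L-1)|\lambda|}\sigma^2_{L\lambda}(\varphi)+CN^{-3}K\|r\|^4. \tag{21}$$

First consider $\lambda$ with $b^{L|\lambda|}\le K$. The conditional expectation of $\varphi$ at level $L\lambda$ is bounded by $b^{L|\lambda|}\|\varphi\|_1$. Hence $\sigma^2_{L\lambda}(\varphi)\le b^{L|\lambda|}\|r\|^4$, and these $\lambda$ contribute at most

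$$\|r\|^4\sum_{\lambda:\,b^{|\lambda|}\le K^{1/L}}b^{|\lambda|}\le Cm^{s-1}K^{1/L}\|r\|^4$$

to the sum in (21). The remaining $\lambda$ contribute at most $K^{-(1-1/L)}\|\varphi\|^2\le K^{1/L}\|r\|^4$.

Finally, $K^{1/L}\le\varepsilon^{1/L}M$ and $K/N=b\varepsilon M\le b\varepsilon^{1/L}M$. Substituting these bounds and $N=n/(bM)$ in (21) proves the proposition. □

PROOF OF PROPOSITION 5. Let $\mathbb E_j$ denote expectation over $\pi_j$ alone. By telescoping, it suffices to bound $E|Q(r)-\mathbb E_jQ(r)|$ for each $j$.

Put $d=\lfloor L/2\rfloor$. The first $d$ positions are inner, and $\zeta\ge b^{-d}$. Split $Q=Q_-+Q_+$ according as $\kappa_j\le d$ or $\kappa_j>d$. Write $r=\varphi_0+\varphi_1$ with $\varphi_0=E^j_dr$. Since the projections commute, $Q_-(r)=Q_-(\varphi_0)+Q_-(\varphi_1)$.

On $\varphi_0\circ\pi$, the $j$th factor of $\Delta^{\rm in}_\kappa$ acts as the ordinary Haar projection. This projection commutes with composition by $\pi_j$, which preserves norms. Hence $Q_-(\varphi_0)$ does not depend on $\pi_j$.

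Next, $Q_-(\varphi_1)\le\gamma\|E_J(\varphi_1\circ\pi)\|^2$, where $J$ omits the inner digits of coordinate $j$ beyond the $d$th. In Lemma 2, only levels with $k_j\ge L$ contribute. Therefore

$$EQ_-(\varphi_1)\le\gamma b^{-(L-1-d)}\|r\|^2\le\gamma b\,\zeta\|r\|^2.$$

If $\kappa_j>d$, then $\Delta^{\rm in}_\kappa$ acts separately, and in the same way, on each slab determined by the first $d$ digits of coordinate $j$. Thus $Q_+(r)=\sum_IQ_+(r\mathcal I\{x_j\in I\})$, with $I$ as in the definition of $\zeta$.

Fix the scrambles of the other coordinates. The term indexed by $I$ is then a function of the scramble that $\pi_j$ induces on the remaining digits in $\pi_j^{-1}(I)$. These induced scrambles are independent over $I$. Each term lies between $0$ and $\gamma\|r\mathcal I\{x_j\in I\}\|^2$, so the conditional variance of $Q_+(r)$ is at most $\gamma^2\zeta\|r\|^4$. Combining the three parts proves the proposition. □

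PROOF OF PROPOSITION 2. Condition (12) holds whenever, for some $a>0$ and all large $l$,

$$cb^{-al}\le\tau(l)\le Cl^{s-1}b^{-al}. \tag{22}$$

(i) The function $\Delta_kf$ is an average of mixed differences of $f$ in the coordinates with $k_j\ge1$, with steps at most $b^{1-k_j}$. Hence $\|\Delta_kf\|_\infty\le Cb^{-|k|}$. This gives $\|r_l\|_\infty\le Cl^{s-1}b^{-l}$ and the upper bound in (22) with $a=2$.

Some $\partial_jf$ is bounded away from zero on a box. Therefore $\tau(l)\ge\|f-E^j_lf\|^2\ge cb^{-2l}$. Strong regularity follows, and Theorem 1 gives the variance bound.

(ii) Let $\alpha=0$ in the first case and $\alpha=1$ in the second. We prove (22) with $a=(1+2\alpha)/s$.

If $\varphi$ is bounded and of bounded variation, the one-dimensional Poincaré inequality gives

$$\|\varphi-E^j_l\varphi\|^2\le2\|\varphi\|_\infty\|\varphi-E^j_l\varphi\|_1\le Cb^{-l}. \tag{23}$$

Relabel so that $k_1\ge k_2\ge\cdots\ge k_s$. If $\alpha=0$, then (23) gives $\sigma_k^2(f)\le Cb^{-k_1}\le Cb^{-|k|/s}$. If $\alpha=1$, apply the $L^2$ Poincaré inequality in $x_1$, and then (23) to $\partial_1f$ in $x_2$. This gives

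$$\sigma_k^2(f)\le Cb^{-2k_1-k_2}\le Cb^{-3|k|/s}.$$

Summing over $|k|>l$ proves the upper bound in (22).

For the lower bound, partition $[0,1)^s$ into cubes of side $b^{-d}$, and let $P_d=\prod_j(1-E^j_d)$. Then $\tau(sd)\ge\|P_df\|^2$. Let $\Sigma$ be the part of $\{\psi=0\}$ in a small closed ball about $x^0$. We claim that, for large $d$ and every $z\in\Sigma$, the mean of $(P_df)^2$ is at least $cb^{-2\alpha d}$ on one of the $3^s$ cubes equal or adjacent to the cube containing $z$.

Suppose not. Rescale these cubes to $[-1,2]^s$, subtract a constant from $f$ and multiply by $b^{\alpha d}$. Along a subsequence, the result converges in $L^2$ to an affine function plus a nonzero multiple of $\mathcal I\{\nu\cdot(x-z^*)>0\}$ or of $(\nu\cdot(x-z^*))_+$. Here $z^*\in[0,1]^s$ and all $\nu_j\ne0$.

On each of the $3^s$ unit cubes, the limit has zero ANOVA component of order $s$. Its distributional derivative $\partial_1\cdots\partial_s$ therefore vanishes inside each cube. Since $s\ge2$, however, this derivative is a nonzero multiple of the point mass, or of one of its derivatives, in the variable $\nu\cdot(x-z^*)$. The hyperplane $\nu\cdot(x-z^*)=0$ meets the interior of at least one of the cubes. This contradiction proves the claim.

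As $\Sigma$ meets at least $cb^{d(s-1)}$ cubes, we obtain $\tau(sd)\ge cb^{-(1+2\alpha)d}$. Monotonicity of $\tau$ gives (22).

If $\alpha=0$, then $\|r_l\|_\infty\le Cl^s$, since $f-r_l$ has $O(l^s)$ bounded terms. If $\alpha=1$, then $\|\Delta_kf\|_\infty\le Cb^{-|k|/s}$, so $\|r_l\|_\infty\le Cl^sb^{-l/s}$. In both cases

$$\|r_l\|_\infty\le Cl^sb^{l/(2s)}\|r_l\|.$$

Since $s\ge2$, condition (13) holds with $\theta=\infty$. □

PROOF OF PROPOSITION 3. Both functions have the form $\sum_kc_k\chi_{k_1}(x_1)\chi_{k_2}(x_2)$, where $k=(k_1,k_2)$ and $c_k=2^{-|k|}$ for $f_{\rm a}$. Proposition 2 covers $f_{\rm a}$. For $f_{\rm b}$, direct summation shows that $\tau(l)$ and $\|r_l\|_\infty^2$ are both of exact order $2^{-l}$, so $f_{\rm b}$ is strongly regular.

Let $a_{i,j,l}$ be the digits of the net and $\sigma_0^2$ the variance of its scrambled average. A binary scramble attaches independent signs $\epsilon_I$ and $\epsilon'_J$ to the words in coordinates 1 and 2. For words $I,J$ of lengths $k_1-1,k_2-1$, put

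$$A_{IJ}=\frac{c_k}{n\sigma_0}\sum_i(-1)^{a_{i,1,k_1}+a_{i,2,k_2}},$$

where the sum is over the points whose first two coordinates begin with $I$ and $J$. Then

$$W^0=\sum_{I,J}A_{IJ}\epsilon_I\epsilon'_J,\qquad\sum_{I,J}A_{IJ}^2=1.$$

Let $A^k$ denote the block of $A$ with level $k$.

*Step 1.* We have $A^k=0$ if $|k|\le m-t$. Otherwise each entry involves at most $2^{t+2}$ points. Put $w_l=\sum_{k:k_1=l,\,|k|>m-t}c_k^2$. If $I$ has length $l-1$ and $N_I$ points begin with $I$, then

$$\sum_JA_{IJ}^2\le\frac{Cw_lN_I}{n^2\sigma_0^2},\qquad N_I\le Cn2^{-\min(l,m)}.$$

The same holds for columns. Let $\mathcal R$ be the sum of the fourth powers of the Euclidean norms of all rows and columns. It follows that

$$n\sigma_0^2\le C\sum_lw_l,\qquad\mathcal R\le C(n\sigma_0^2)^{-2}\sum_lw_l^22^{-\min(l,m)}. \tag{24}$$

Here $w_l\le C4^{-\max(l,m)}$ for $f_{\rm a}$, and $w_l\le C2^{-m-|l-m/2|}$ for $f_{\rm b}$.

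*Step 2.* For $t<l\le m-t$, the first $l$ digits of coordinate 1 and the first $m+1-l$ digits of coordinate 2 are linearly dependent over $\mathbb F_2$. Let $k$ record the last positions that occur in one such relation. The net property forces $|k|>m-t$, so

$$l-t\le k_1\le l,\qquad m+1-l-t\le k_2\le m+1-l.$$

The relation says that $(-1)^{a_{i,1,k_1}+a_{i,2,k_2}}$ is a sign depending on $I$ times a sign depending on $J$. Testing $A^k$ against these two sign vectors gives

$$\|A^k\|_{\rm op}^2\ge c\,c_k^2/(n\sigma_0^2).$$

As $l$ runs through the multiples of $t+1$, these blocks have disjoint rows and disjoint columns. Hence

$$1\ge\sum\|A^k\|_{\rm op}^2,\qquad\operatorname{tr}[(A'A)^2]\ge\sum\|A^k\|_{\rm op}^4.$$

Combine this with (24). For $f_{\rm a}$, we find that $n\sigma_0^2$ has exact order $m4^{-m}$, that $\operatorname{tr}[(A'A)^2]\ge c/m$ and that $\mathcal R\le C/m^2$. For $f_{\rm b}$, a block with $l$ near $m/2$ shows that $n\sigma_0^2$ has exact order $2^{-m}$, that $\operatorname{tr}[(A'A)^2]\ge c$ and that $\mathcal R\le C2^{-m/2}$.

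*Step 3.* Let $V_0=\sum_I(\sum_JA_{IJ}\epsilon'_J)^2$. Then $EV_0=1$ and

$$2\operatorname{tr}[(A'A)^2]-2\mathcal R\le\operatorname{Var}V_0\le2.$$

Replace the $\epsilon_I$ one at a time by standard normal variables. Three moments match, so Taylor's theorem and Khintchine's inequality give

$$\big|Ee^{-(W^0)^2/2}-E(1+V_0)^{-1/2}\big|\le C\mathcal R.$$

For $v\ge0$, the function $(1+v)^{-1/2}$ exceeds its tangent at $v=1$ by at least $c\min\{(v-1)^2,|v-1|\}$. Since $V_0-1$ is quadratic in independent signs, the inequality of Bonami (1970) gives $E(V_0-1)^4\le81(\operatorname{Var}V_0)^2$. The Paley–Zygmund inequality then yields

$$E(1+V_0)^{-1/2}\ge2^{-1/2}+c\operatorname{Var}V_0.$$

The function $e^{-w^2/2}$ has total variation $2$ and standard normal mean $2^{-1/2}$. We conclude that

$$2d(W^0)\ge c\operatorname{tr}[(A'A)^2]-C\mathcal R.$$

The bounds of Step 2 complete the proof. □
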